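\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cut}[1]{\langle #1\rangle}
\title{A Two-Way Bridge between Bilevel Programs and Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lampariello and Sagratella associated a generalized Nash game with every
optimistic bilevel program. Its equilibria are global solutions only under an
additional condition, and global solutions need not be equilibria. We extend
their game by letting the follower randomize. Every equilibrium of the new game
is a global solution, for arbitrary continuous data. The converse holds for all
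problems with semialgebraic constraints, without convexity, uniqueness,
compactness or constraint qualifications, and for all problems with an inner
semicontinuous lower level feasible set mapping. We obtain the same results for
a zero-sum game with a bounded continuous payoff. Finally, we show that no tame
game of fixed size achieves this in pure strategies, and that some regularity is
unavoidable for the converse.
\end{abstract}

\section{Introduction}

Our goal is a one-level game whose equilibria are exactly the global solutions
of the Standard optimistic Bilevel programming Problem (SBP)
\begin{equation}\label{sbp}
\underset{x,y}{\mbox{minimize}}\;\;F(x,y)\qquad
\mbox{s.t.}\quad x\in X,\;\; y\in S(x).
\end{equation}
Here $S(x)$ is the solution set of the lower level problem
\begin{equation}\label{low}
\underset{w}{\mbox{minimize}}\;\;f(x,w)\qquad
\mbox{s.t.}\quad w\in U,\;\; g(x,w)\le0 .
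\end{equation}
Throughout, $X\subseteq\R^{n_1}$ and $U\subseteq\R^{n_2}$ are closed, and $F$,
$f$ and $g=(g_1,\dots,g_m)$ are continuous.

The classical one-level reformulations either contain the implicitly defined
value function \cite{Out} or, in the KKT approach, need convexity and a
constraint qualification \cite{DD}. General bilevel programs are hard both
geometrically and computationally \cite{BLPV}. Lampariello and Sagratella
\cite{LS} proposed to study them through the ``uneven'' Generalized Nash
Equilibrium Problem (GNEP)
\begin{equation}\label{old}
\begin{array}{clccl}
\underset{x,y}{\mbox{minimize}}&F(x,y)&\qquad&
\underset{w}{\mbox{minimize}}&f(x,w)\\
\mbox{s.t.}&(x,y)\in X\times U,\;\;g(x,y)\le0&&
\mbox{s.t.}&w\in U,\;\;g(x,w)\le0.\\
&f(x,y)\le f(x,w)
\end{array}
\end{equation}
Their main result \cite[Theorem 3.1]{LS} says that an equilibrium
$(x^*,y^*,w^*)$ yields a feasible point of \eqref{sbp}. This point is a global
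solution provided that $g(x,w^*)\le0$ for every feasible $(x,y)$ with
$F(x,y)\le F(x^*,y^*)$. The proviso cannot be dropped, and the converse fails
even for strongly convex quadratic problems. A two-way correspondence is proved
when $S$ does not depend on $x$ \cite[Theorem 3.8]{LS}.

Later games relate equilibria to global optima or stationary points of
approximated bilevel problems \cite{LSSS}, or to critical points of a relaxation
when the lower level is fully convex \cite{LS20}. The Cournot games of \cite{Li}
approximate the optimal value arbitrarily well under strong monotonicity and
convexity assumptions. We know of no earlier game of this kind that is exact
for general nonconvex lower levels.

The closest techniques come from global optimization. Mitsos, Lemonidis and
Barton \cite{MLB} impose $f(x,y)\le f(x,w)$ for a growing list of replies $w$,
each only where it is feasible. We borrow this idea. For a fixed lower level
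feasible set, a dense list simply gives the semi-infinite form of \eqref{sbp}.
Lists fail, however, when each reply is feasible for a single $x$, as happens
with coupling equations. The remedies in \cite{DGM,NYZ} require replies that can
be extended as functions of $x$, and merely accepting almost feasible replies
can give wrong solutions \cite{BBST}. One could let the follower announce an
arbitrary reaction function, but this only restates \eqref{sbp}, and continuity
is lost. We keep finite-dimensional actions and continuous functions, and let
the follower randomize.

Our results are the following. Theorem \ref{main} shows that every equilibrium
of the new GNEP is a global solution, with no proviso. It also gives the
converse under a regularity property which, by Proposition \ref{classes}, holds
for all semialgebraic constraints and under the usual constraint qualifications.
Theorem \ref{local} does the same for strong local solutions. Theorem
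\ref{zero} replaces the GNEP by a zero-sum game without coupled constraints.
Theorem \ref{nopure} shows that no pure strategy model in a broad class
containing \eqref{old} can be exact. Theorem \ref{noborel} shows that the
regularity assumption cannot be removed by changing the game. Section
\ref{sec:econ} returns to the market model of \cite{LS}. The results are
structural, and we claim no efficient algorithm.

\section{Preliminaries}

Write $z=(x,y)$, $n=n_1+n_2$ and $\cut t\triangleq\min\{1,\max\{0,t\}\}$. Let
\[
T\triangleq\{z\in X\times U:g(z)\le0\},\qquad
\Gamma(x)\triangleq\{w:(x,w)\in T\},\qquad
D\triangleq\{x:\Gamma(x)\ne\emptyset\},
\]
and let $W\subseteq T$ be the feasible set of \eqref{sbp}. We assume
$T\neq\emptyset$. For $z\in T$ and $v=(\bar x,\bar w)\in T$, put
\[
b(z,v)\triangleq\frac{\cut{f(z)-f(v)}}{1+\|\bar w\|},\qquad
\Delta(z)\triangleq\sup_{w\in\Gamma(x)}b(z,(x,w)).
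\]
Thus $\Delta$ is a scaled lower level optimality gap, and
$W=\{z\in T:\Delta(z)=0\}$. In the manner of Cantor--Bendixson derivatives,
define
\[
T_0\triangleq T,\qquad
T_{i+1}\triangleq\bigcap_{\varepsilon>0}\cl\{z\in T_i:\Delta(z)<\varepsilon\}.
\]
So $T_{i+1}$ consists of the limits of sequences in $T_i$ along which
$\Delta\to0$. These sets are closed and
$T_0\supseteq T_1\supseteq\dots\supseteq\cl W$. We call the problem
\emph{$N$-regular} if $T_N=\cl W$. This property does not involve $F$, and it
persists when $N$ increases.

Recall that $\Gamma$ is inner semicontinuous on $Y\subseteq D$ if, whenever
$x^k\to x$ in $Y$, each $w\in\Gamma(x)$ is a limit of points
$w^k\in\Gamma(x^k)$. For sets definable in an o-minimal structure on the real
field we refer to \cite{vdD}. Semialgebraic sets are the basic example.

\begin{proposition}\label{classes}
SBP \eqref{sbp} is
\begin{enumerate}
\item[(i)] $1$-regular if $\Gamma$ is inner semicontinuous on $D$;
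\item[(ii)] $(n_1+1)$-regular if $T$ is semialgebraic or, more generally,
definable;
\item[(iii)] $1$-regular if $W$ is closed and $U$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\R^{n_1}=Y_0\supseteq\dots\supseteq Y_N=\emptyset$ are closed sets
and that $\Gamma$ is inner semicontinuous on each
$D\cap(Y_i\setminus Y_{i+1})$. We show by induction that $x\in Y_i$ for all
$z\in T_i\setminus\cl W$. This implies $N$-regularity.

Let $z\in T_{i+1}\setminus\cl W$ with $x\notin Y_{i+1}$. Take $z^k\to z$ in
$T_i$ with $\Delta(z^k)\to0$. By the induction hypothesis, $x$ and eventually
all $x^k$ lie in $Y_i\setminus Y_{i+1}$. Pick $w\in\Gamma(x)$ with
$f(x,w)<f(z)$, and $w^k\in\Gamma(x^k)$ tending to $w$. Then
$\Delta(z^k)\ge b(z^k,(x^k,w^k))\to b(z,(x,w))>0$, a contradiction.

(i) Take $Y_1=\emptyset$.

(ii) Let $Y_i$ be closed, definable and nonempty. By Hardt's triviality theorem
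\cite[Chapter 9]{vdD}, $Y_i$ has a finite definable partition $\{A_l\}$ such that
each $T\cap(A_l\times\R^{n_2})$ is homeomorphic to a product $A_l\times B_l$ by a
map preserving $x$. Hence $\Gamma$ is inner semicontinuous on $D\cap A_l$. Put
$Y_{i+1}\triangleq\bigcup_l\cl(\cl A_l\setminus A_l)$. Each point of
$Y_i\setminus Y_{i+1}$ has a neighborhood in $Y_i$ contained in a single $A_l$,
so $\Gamma$ is inner semicontinuous on $D\cap(Y_i\setminus Y_{i+1})$. Since
$\dim(\cl A\setminus A)<\dim A$ for nonempty definable $A$
\cite[Chapter 4]{vdD}, we have $\dim Y_{i+1}<\dim Y_i$. The empty set is
therefore reached in at most $n_1+1$ steps.

(iii) Let $z^k\to z$ in $T$ with $\Delta(z^k)\to0$. By compactness we can pick
$w^k\in S(x^k)$ and assume $w^k\to w$. Then $(x,w)\in W$ and $b(z,(x,w))=0$.
Hence $z\in W$.
\end{proof}

Case (i) includes fixed lower level feasible sets, linear lower level
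constraints, and convex ones satisfying Slater's condition. Case (ii) includes
arbitrary polynomial constraints and bounded integer variables. In all cases
$F$ and $f$ need only be continuous. In case (ii) the value function may be
discontinuous, and the number $n_1+1$ cannot be lowered.

\begin{example}\label{ex:deep}
Let $X=[0,1]^{n_1}$, $U=\{w\in\R^2_+:w_1+w_2\le1\}$, $f=-w_1$ and
$g_i=x_i(w_1-x_i(1-w_2))$ for $i=1,\dots,n_1$. Let $\theta(x)$ be the smallest
positive coordinate of $x$, with $\theta(0)=1$. Then $S(x)=\{(\theta(x),0)\}$.
The point $z_x=(x,(0,1))$ lies in $T\setminus\cl W$, and
$\Delta(z_x)\le\theta(x)$. Replacing a zero coordinate of $x$ by $1/k$ and
letting $k\to\infty$, we see inductively that $z_x\in T_j$ if $x$ has at least
$j$ zero coordinates. So the problem is not $n_1$-regular.
\end{example}

Finally, for a nondecreasing sequence $e(2),e(3),\dots$ of positive numbers, let
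$\lambda_e$ be the law of $e(r)$, where the integer $r\ge2$ is drawn with
probability $2/r-2/(r+1)$. It gives mass at least $2/r$ to $[e(r),\infty)$.
Consequently,
\begin{equation}\label{tail}
q\int\cut{\sigma/p}\,d\lambda_e(\sigma)\ge\frac{2q}{\lceil q\rceil}>1
\qquad\mbox{if }q\ge2\mbox{ and }0<p\le e(\lceil q\rceil).
\end{equation}

\section{Taking care of deviations: a randomized GNEP model}

In \eqref{old}, the single reply $w$ is used against every deviation of the
leader. It may block feasible deviations and let infeasible ones through. We
therefore let the follower also draw a random \emph{threat}
\[
\xi=(c,\rho,v,\sigma)\in\Xi\triangleq\R^n\times\R_+\times T\times\R_+ .
\]
Here $v=(\bar x,\bar w)$ is a reply to a hypothetical decision $\bar x$, and the
threat applies in the ball with center $c$ and radius $\rho$. Fix $N\ge1$. The
leader chooses a vector of precisions in
\[
\Sigma\triangleq\{s=(p_1,q_1,\dots,p_N,q_N,p_{N+1}):\;
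2\le p_1\le q_1\le\dots\le q_N\le p_{N+1}\}.
\]
With $q_0\triangleq2$, define
\begin{align*}
\chi(z,s,v)&\triangleq\sum_{i=1}^N
\cut{p_i\,b(z,v)-1}\,\cut{1-q_i\|x-\bar x\|},\\
P(z,s,v,\sigma)&\triangleq p_{N+1}\,\chi(z,s,v)
+\sum_{i=1}^{N+1}q_{i-1}\cut{\sigma/p_i},\\
h(z,s,\xi)&\triangleq\cut{\rho-\|z-c\|}\,\big(P(z,s,v,\sigma)-1\big).
\end{align*}
The function $h$ is continuous, satisfies $|h|\le(2N+1)p_{N+1}$, and depends on
the data only through $f(z)-f(v)$. A reply counts against $z$ if it gains more
than $1/p_i$ and $\bar x$ is within $1/q_i$ of $x$. The leader may take $q_i$ as
large as it likes, but $\sigma$ then forces $p_{i+1}$ to be much larger. This
device is a variant of the classical game of naming the larger number.

Let $\mathcal P(\Xi)$ be the set of Borel probability measures on $\Xi$. Our
GNEP is
\begin{equation}\label{new}
\begin{array}{clccl}
\underset{z,\mu,s}{\mbox{minimize}}&F(z)&\qquad&
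\underset{w,\nu}{\mbox{minimize}}&f(x,w)\\
\mbox{s.t.}&z\in T,\;\;\mu\in\R^m_+,\;\;s\in\Sigma&&
\mbox{s.t.}&w\in U,\;\;g(x,w)\le0\\[3pt]
&f(z)\le f(x,w)+\mu^{\top}g(x,w)&&&\nu\in\mathcal P(\Xi).\\[3pt]
&\int h(z,s,\xi)\,d\nu(\xi)\le0
\end{array}
\end{equation}
The players and their objectives are those of \eqref{old}. The new constraint
holds in expectation, as in other mixed extensions of GNEPs \cite{AG}. An
equilibrium is a tuple in which each player's strategy is feasible and globally
optimal, given the other's.

\subsection{Global solutions}

The set of decisions that survive the random threat $\nu$ is
\[
R(\nu)\triangleq\Big\{z\in T:\int h(z,s,\xi)\,d\nu(\xi)\le0
\mbox{ for some }s\in\Sigma\Big\}.
\]
The key fact is that the follower can never exclude a point of $W$, but can
exclude all points outside $T_N$ at once.

\begin{proposition}\label{key}
\begin{enumerate}
\item[(i)] $W\subseteq R(\nu)$ for every $\nu\in\mathcal P(\Xi)$.
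\item[(ii)] There is $\nu^*\in\mathcal P(\Xi)$, concentrated on a countable set,
with $R(\nu^*)=T_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $p,q>0$, consider the relatively open subset of $T$
\[
O(p,q)\triangleq\{z\in T:\;b(z,v)>1/p\mbox{ and }\|x-\bar x\|<1/q
\mbox{ for some }v\in T\}.
\]
It contains every $z\in T$ with $\Delta(z)>1/p$.

(i) Let $z\in W$. For each $p$, we have $z\notin O(p,q)$ for all large $q$.
Otherwise there are $v^k\in T$ with $\bar x^k\to x$ and $b(z,v^k)>1/p$. This
forces $\|\bar w^k\|<p$, and a cluster point of $(v^k)$ gives
$\Delta(z)\ge1/p$, which is false.

Put $\kappa\triangleq\int\cut{\rho-\|z-c\|}\,d\nu$. If $\kappa=0$, then
$\int h\,d\nu=0$ for every $s$. If $\kappa>0$, choose
$p_1,q_1,\dots,q_N,p_{N+1}$ in this order, each so large that $s\in\Sigma$ and
\[
q_{i-1}\int\cut{\sigma/p_i}\,d\nu\le\frac{\kappa}{N+1}\quad(i\le N+1),\qquad
z\notin O(p_i,q_i)\quad(i\le N).
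\]
The first condition can be met by dominated convergence. The second gives
$\chi(z,s,\cdot)=0$ on $T$. Hence $\int h\,d\nu\le\kappa-\kappa=0$.

(ii) Let $\gamma$ be a probability measure on a countable dense subset of $T$
that gives positive mass to each point of this subset. We claim that for every
compact $C\subseteq T\setminus T_N$ there is a sequence $e$ such that
\begin{equation}\label{claim}
\iint P(z,s,v,\sigma)\,d\gamma(v)\,d\lambda_e(\sigma)>1
\qquad\forall\,z\in C,\;s\in\Sigma .
\end{equation}
Call a tuple $a=(k_1,l_1,\dots,k_i,l_i)$ of positive integers, $0\le i\le N$,
\emph{admissible} if the compact set
$C_a\triangleq C\setminus\bigcup_{j\le i}O(k_j,l_j)$ does not meet $T_{N-i}$. The
empty tuple is admissible. To each admissible $a$ we attach a positive integer
$e_a$.

If $i<N$, then $\Delta$ is bounded away from zero on $C_a\cap T_{N-i-1}$.
Indeed, a sequence in this set with $\Delta\to0$ would have a cluster point in
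$C_a\cap T_{N-i}$. Choose $e_a$ with $\Delta>1/e_a$ on this set. Then
\begin{equation}\label{extend}
(a,k,l)\mbox{ is admissible for all integers }k\ge e_a,\;l\ge1 .
\end{equation}
If $i=N$, then $C_a=\emptyset$. Since $\chi$ does not involve $p_{N+1}$, the
function $\chi(z,a,\cdot)$ is defined. For each $z\in C$ it is positive on a
nonempty relatively open subset of $T$. Its integral with respect to $\gamma$ is
thus positive, and is continuous in $z$. Choose $e_a$ with
\begin{equation}\label{final}
e_a\int\chi(z,a,v)\,d\gamma(v)\ge2\qquad\forall\,z\in C .
\end{equation}
Let $e(r)$ be the largest $e_a$ over the finitely many admissible tuples whose
entries are at most $r$.

Now let $z\in C$ and $s\in\Sigma$. If $p_i\le e(\lceil q_{i-1}\rceil)$ for some
$i\le N+1$, then \eqref{claim} follows from \eqref{tail}. Otherwise put
\[
a^i\triangleq(\lfloor p_1\rfloor,\lceil q_1\rceil,\dots,
\lfloor p_i\rfloor,\lceil q_i\rceil),\qquad 0\le i\le N.
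\]
The entries of $a^i$ are at most $\lceil q_i\rceil$. So, if $a^i$ is admissible,
then $\lfloor p_{i+1}\rfloor\ge e(\lceil q_i\rceil)\ge e_{a^i}$. By
\eqref{extend} and induction, $a^N$ is admissible and $p_{N+1}\ge e_{a^N}$.
Since $\chi(z,s,v)\ge\chi(z,a^N,v)$, inequality \eqref{final} gives
\eqref{claim}.

If $T=T_N$, let $\nu^*$ be a point mass with $\rho=0$. Otherwise cover
$T\setminus T_N$ by open balls $B_k$, $k\ge1$, whose closures miss $T_N$. Let
$c_k$ and $\rho_k$ be their centers and radii, and let $e^k$ be given by the
claim for $C=T\cap\cl B_k$. Draw $k$ with probability $2^{-k}$, then draw
$(v,\sigma)$ from $\gamma\otimes\lambda_{e^k}$, and let $\nu^*$ be the law of
$(c_k,\rho_k,v,\sigma)$. Then
\[
\int h(z,s,\xi)\,d\nu^*=\sum_{k\ge1}2^{-k}\cut{\rho_k-\|z-c_k\|}
\Big(\iint P\,d\gamma\,d\lambda_{e^k}-1\Big).
\]
For $z\in T$ and any $s\in\Sigma$, the $k$-th term is positive if $z\in B_k$ and
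zero otherwise. Hence $R(\nu^*)=T_N$.
\end{proof}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] If $(z^*,\mu^*,s^*,w^*,\nu)$ is an equilibrium of GNEP \eqref{new},
then $z^*$ is a global solution of SBP \eqref{sbp}.
\item[(ii)] Let the SBP be $N$-regular. For every global solution $z^*$ and
every $w^*\in S(x^*)$, there is $s^*$ such that $(z^*,0,s^*,w^*,\nu^*)$ is an
equilibrium of GNEP \eqref{new}.
\end{enumerate}
In particular, for $N=n_1+1$ and in each case of Proposition \ref{classes}, the
equilibrium decisions $z^*$ are exactly the global solutions.
\end{theorem}

\begin{proof}
(i) The follower's optimality gives $w^*\in S(x^*)$. Hence
\[
f(z^*)\le f(x^*,w^*)+(\mu^*)^\top g(x^*,w^*)\le f(x^*,w^*),
\]
and $z^*\in W$. Let $z\in W$ be arbitrary. If $g(x,w^*)\le0$, then
$f(z)\le f(x,w^*)$, so the first coupling constraint holds with $\mu=0$. If
$g_i(x,w^*)>0$ for some $i$, it holds with $\mu_i$ large and the other
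components zero. By Proposition \ref{key}(i), the second coupling constraint
holds for some $s$. Thus $z$ is available to the leader, and $F(z^*)\le F(z)$.

(ii) The follower's strategy is optimal, and $f(z^*)=f(x^*,w^*)$. Proposition
\ref{key}(i) provides $s^*$ for which the leader's strategy is feasible. Every
feasible strategy of the leader has $z\in R(\nu^*)=T_N=\cl W$. On this set
$F\ge F(z^*)$, by continuity.
\end{proof}

\begin{remark}
The measure $\nu^*$ does not depend on $F$. Fixing $\mu=0$ and $\rho=0$ turns
\eqref{new} into \eqref{old}. If $\Gamma$ is constant on $D$, then
$g(x,w^*)\le0$ for all $x\in D$, so the leader gains nothing from $\mu$. Every
equilibrium of \eqref{old} then extends to one of \eqref{new} with $\rho=0$.
Thus \cite[Corollary 3.6]{LS} is a special case of Theorem \ref{main}(i).
\end{remark}

\begin{example}
Consider Examples 3.2 and 3.3 of \cite{LS}, where $F=x^2+y^2$. In the first,
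$X=[1,\infty)$, $f=w$ and $g=1-x-w$. Game \eqref{old} has the equilibria
$(t,1-t,1-t)$, $t\ge1$, with arbitrarily bad values. In the second,
$f=(x+w-1)^2$, there are no constraints, and \eqref{old} has no equilibrium.
Both problems are $1$-regular. So \eqref{new} has equilibria, and all of them
yield the solution, which is $(1,0)$ and $(\frac12,\frac12)$, respectively.
\end{example}

\subsection{Strong local solutions}

Following \cite{LS}, a point $z^*\in W$ is a strong local solution if it
minimizes $F$ on $W\cap(V\times\R^{n_2})$ for some open neighborhood $V$ of
$x^*$. Theorem 3.14 of \cite{LS} gives a sufficient condition for an equilibrium
of \eqref{old} to have this property. To obtain a characterization, we
\emph{localize} \eqref{new}. The follower also chooses $(u,t)$ subject to $u=x$
and $t\ge0$, and the leader must also satisfy $t\|x-u\|\le1$.

\begin{theorem}\label{local}
Every equilibrium of the localized game yields a strong local solution. If the
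SBP is $N$-regular, every strong local solution arises in this way.
\end{theorem}

\begin{proof}
At an equilibrium $u^*=x^*$. The proof of Theorem \ref{main}(i) shows that
$z^*\in W$ and that $F(z^*)\le F(z)$ for all $z\in W$ with $t^*\|x-x^*\|\le1$.
Conversely, take $u^*=x^*$ and $t^*$ so large that this closed ball lies in $V$.
Each point of $\cl W$ with $x$ in the ball is a limit of points of
$W\cap(V\times\R^{n_2})$. So the proof of Theorem \ref{main}(ii) applies.
\end{proof}

\subsection{A zero-sum game}

The coupling constraints can be removed altogether. Player 1 chooses
$(z,\xi,\tau)\in T\times\Xi\times\R_+$. Player 2 chooses an \emph{objection}
$o=(j,z',s)\in\{0,1\}\times T\times\Sigma$, numbers $2\le q\le p$, and
$(\hat z,\hat\rho)\in\R^n\times[0,1]$. With $z'=(x',y')$, put
\[
(\alpha,G)\triangleq
\begin{cases}
\big(\cut{f(z)-f(z')},\;\cut{\|x-x'\|}\big)&\mbox{if }j=0,\\
\big(\cut{F(z)-F(z')},\;h(z',s,\xi)\big)&\mbox{if }j=1.
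\end{cases}
\]
Player 1 pays player 2 the amount
\[
J\triangleq\cut{\hat\rho-\|z-\hat z\|}\,Q,\qquad
Q\triangleq\cut{q\alpha-1-\|o\|}\,\frac{1-pG-q\cut{\tau/p}}{p\,p_{N+1}} .
\]
Both strategy sets are closed subsets of Euclidean spaces. The functions $Q$ and
$J$ are continuous and bounded in absolute value by $2N+2$.

\begin{theorem}\label{zero}
In every mixed equilibrium of this game, $z$ is almost surely a global solution
of SBP \eqref{sbp}. If the SBP is $N$-regular, each global solution is played
with probability one in some mixed equilibrium.
\end{theorem}

\begin{proof}
Player 2 secures the payoff $0$ by $\hat\rho=0$. If player 1 takes $\rho=0$, so
that $G\ge0$, and lets $\tau\to\infty$, then $J$ converges pointwise to a
nonpositive function. By dominated convergence, every equilibrium has payoff
$0$. Hence a mixed strategy $\pi$ of player 1 is part of an equilibrium if and
only if
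\begin{equation}\label{safe}
\int J\,d\pi\le0\quad\mbox{for every pure strategy of player 2}.
\end{equation}
For the ``if'' part, pair $\pi$ with a strategy having $\hat\rho=0$.

Assume \eqref{safe} and fix $(o,q,p)$. Let $\phi\ge0$ be continuous with compact
support in $\R^n$. Multiply \eqref{safe} by $\phi(\hat z)$, integrate over
$\hat z$, divide by $\int_{\R^n}\cut{\hat\rho-\|u\|}\,du$, and let
$\hat\rho\downarrow0$. This gives $\int\phi(z)Q\,d\pi\le0$. Therefore
$\int Q\,d\pi_z\le0$ for almost every $z$, where $\pi_z$ is the conditional law
of $(\xi,\tau)$ given $z$. By continuity and separability, for almost every $z$
this holds for all $(o,q,p)$ simultaneously.

Fix such a $z$ and an objection with $\alpha>0$. Choose $q$ so large that the
first factor of $Q$ equals $1$, and then $p$ so large that
$q\int\cut{\tau/p}\,d\pi_z<1$. We obtain $\int G\,d\pi_z>0$. For $j=0$, this says
that $f(z')<f(z)$ implies $x'\ne x$; hence $z\in W$. For $j=1$, it says that no
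$z'$ with $F(z')<F(z)$ belongs to $R(\nu)$, where $\nu$ is the law of $\xi$
under $\pi_z$. By Proposition \ref{key}(i), $z$ is a global solution.

Conversely, let $z$ be a global solution of an $N$-regular problem, and draw
$\xi$ from $\nu^*$. Since $z\in W$ and $R(\nu^*)=\cl W$, the continuous function
$\bar G(o)\triangleq\int G\,d\nu^*$ is positive wherever $\alpha>0$. For each
integer $r\ge2$, the set $L_r\triangleq\{o:r\alpha\ge1+\|o\|\}$ is compact.
Choose a positive nondecreasing sequence $e$ with $\bar G\ge1/e(r)$ on $L_r$,
and draw $\tau$ from $\lambda_e$. If the first factor of $Q$ is nonzero, then
$o\in L_r$ for $r=\lceil q\rceil$, and $\bar G(o)>0$. Either $p>e(r)$, so that
$p\bar G(o)>1$, or \eqref{tail} applies. In both cases $Q$ has negative
expectation. This proves \eqref{safe}.
\end{proof}

\section{Limits of one-level models}

\subsection{Pure strategies do not suffice}

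Let $\mathcal C$ be the class of SBPs with $X=U=[0,1]$, no constraint $g$, and
$F,f\in C^\infty$. These problems are solvable and $1$-regular, so \eqref{new}
is exact on $\mathcal C$. In this subsection, ``definable'' refers to the real
field with exponentiation, which is o-minimal \cite{Wil}.

A \emph{finite pure model} is a GNEP with finitely many players and strategy
profile $\zeta\in\R^d$, two coordinates of which are $(x,y)$. At each profile it
reads $F$, $f$ and their derivatives up to a fixed order at $k\ge1$ points of
$[0,1]^2$. Each point is a definable function of $\zeta$ and of the earlier
readings. All costs and constraints are definable in terms of $\zeta$ and the
readings. These rules, $d$ and $k$ do not depend on $(F,f)$. Examples are
\eqref{old}, its variants with several followers or linearized constraints, and
the KKT reformulation.

\begin{theorem}\label{nopure}
No finite pure model has the property that, for every problem in $\mathcal C$,
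equilibria exist and all of them yield global solutions.
\end{theorem}

\begin{proof}
Suppose that such a model exists. We compare instances that look alike at few
points, an idea familiar from circuit lower bounds \cite{HJP}. Let
$\psi(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $\psi(t)=0$ otherwise. Put
$M=(4k+1)(d+1)$ and, for $i=1,\dots,M$,
\[
x_i=\frac{i}{M+1},\qquad \psi_i(x)=\psi\big(3(M+1)(x-x_i)\big).
\]
The closed strips $B_i=\operatorname{supp}\psi_i\times[0,1]$ are disjoint. For
$a\in(\frac12,1)^M$ and $\delta\in(0,1)$, let
\[
F(x,y)=x+4y-2\sum_i\psi_i(x),\qquad
f_{a,\delta}(x,w)=-\sum_i\psi_i(x)\,\psi\Big(\frac{w-a_i}{\delta}\Big).
\]
If $\psi_i(x)>0$, then $S(x)=\{a_i\}$ and $F(x,a_i)>0$. At all other $x$ we have
$S(x)=[0,1]$. So $(0,0)$ is the unique solution. Let $f^i_{a,\delta}$ be
obtained by deleting the $i$-th term. For this lower level objective $(0,0)$ is
not a solution, because $(x_i,0)$ is feasible and $F(x_i,0)<0$.

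A definable family of nonempty sets has a definable selection
\cite[Chapter 6]{vdD}. So we can choose definably an equilibrium
$\zeta(a,\delta)$ for $(F,f_{a,\delta})$. It is not an equilibrium for
$(F,f^i_{a,\delta})$. Choose definably a profile $\zeta^i(a,\delta)$ that
witnesses this: either $\zeta^i=\zeta$ violates a constraint, or $\zeta^i$ is a
feasible and profitable unilateral deviation. Let $\Lambda_i(a,\delta)$ be the
set of at most $2k$ points read at these two profiles for the data
$(F,f^i_{a,\delta})$. Put
\[
K_i(a,\delta)=\{j\ne i:B_j\cap\Lambda_i(a,\delta)\ne\emptyset\}.
\]
By cell decomposition \cite[Chapter 3]{vdD}, the parameter set splits into
finitely many cells on which $\zeta$ is continuous and every $K_i$ is constant.
Take $\delta$ as the last coordinate, and consider the lowest cell above an open
cell of the base. It contains a set $A\times(0,\delta_0)$, where $A$ is a closed
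cube of side $\ell>0$ and $\delta_0>0$. From now on, parameters lie in this set.

Join each $i$ to the elements of $K_i$. Since $|K_i|\le2k$, every subgraph of
this graph has a vertex of degree at most $4k$. The graph is thus
$(4k+1)$-colorable, and has an independent set $I$ with $|I|=d+1$. Freezing the
coordinates outside $I$ gives a $(d+1)$-dimensional cube $A'\subseteq A$. Fix
$\delta<\min\{\delta_0,\ell/(4k)\}$.

Let $a,a'\in A'$ satisfy $\zeta(a,\delta)=\zeta(a',\delta)$, and let $i\in I$.
The readings of $f_{a',\delta}$ and $f^i_{a,\delta}$ differ at some point of
$\Lambda_i(a,\delta)$. Otherwise $\zeta^i(a,\delta)$ would show that
$\zeta(a',\delta)$ is not an equilibrium for $(F,f_{a',\delta})$. The terms with
index outside $I$ coincide, and those with index in $I\setminus\{i\}$ vanish
near $\Lambda_i(a,\delta)$. Hence $|a_i'-w|<\delta$ for some
$(x,w)\in\Lambda_i(a,\delta)$. This confines $a'_i$ to at most $2k$ open
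intervals of length $2\delta$, determined by $a$. So each fiber of the
continuous map $\zeta(\cdot,\delta):A'\to\R^d$ lies in a finite union of disjoint
open boxes with sides at most $4k\delta<\ell$.

By compactness, each point of the image has a neighborhood whose preimage lies
in the same union. The image has covering dimension at most $d$. These
neighborhoods can therefore be refined to a finite open cover in which each
point lies in at most $d+1$ sets. Intersect the preimage of each of these sets
with the corresponding boxes. We obtain a finite open cover of $A'$, of
multiplicity at most $d+1$, no member of which meets two opposite faces. By
Lebesgue's covering theorem \cite{HW}, such a cover of a $(d+1)$-cube has
multiplicity at least $d+2$. This is a contradiction.
\end{proof}

\subsection{Some regularity is needed}

Let $X=[0,1]$, let $U$ be the triangle of Example \ref{ex:deep}, and fix
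$F=-y_2$ and $f=-w_1$. An instance is now a function $g\in C(X\times U)$, and
this space carries the uniform norm. A \emph{Borel model} consists of a Polish
space $Z$ of profiles, a Borel set $E\subseteq C(X\times U)\times Z$ and a Borel
function $\omega:Z\to\R$. The section $E_g$ is the set of equilibria, and
$\omega$ is the reported value.

For every $N$, GNEP \eqref{new} is such a model, with the weak topology on
measures and $\omega=F(z)$. Indeed, feasibility is a closed condition. The
existence of a profitable deviation in $(z,\mu,s)$ or in $w$ defines the
projection of an $F_\sigma$ set along a $\sigma$-compact space, which is again
$F_\sigma$.

\begin{theorem}\label{noborel}
No Borel model has the property that, for every solvable instance,
$E_g\ne\emptyset$ and $\omega$ equals the optimal value on $E_g$. This remains
true if only functions $g$ convex in $w$ are considered.
\end{theorem}

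\begin{proof}
We use the classical coding of trees by nested intervals. A tree is a set of
finite sequences of natural numbers that is closed under taking initial
segments. Trees form a Polish space in the product topology, and the set of
trees without an infinite branch is not analytic \cite[Section 27.A]{Kec}.

For each finite sequence $t$, of length $|t|$, choose a nonempty open interval
$I_t\subseteq(0,1)$. Do this so that the intervals of the one-step extensions of
$t$ are disjoint and have their closures in $I_t$. Choose $c_t>0$ with
$\sum_tc_t(1+|t|)<\infty$. For a tree $\mathcal T$, put
\[
g_{\mathcal T}(x,w)=\sum_{t\in\mathcal T}c_t\,
\operatorname{dist}(x,\R\setminus I_t)\,\max\{0,\,|t|w_1+w_2-1\}.
\]
This function is convex in $w$ and depends continuously on $\mathcal T$. Let
\[
L(x)=\sup\big(\{1\}\cup\{|t|:t\in\mathcal T,\;x\in I_t\}\big).
\]
If $L(x)<\infty$, then $\Gamma(x)=\{w\ge0:L(x)w_1+w_2\le1\}$ and
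$S(x)=\{(1/L(x),0)\}$. If $L(x)=\infty$, then
$S(x)=\Gamma(x)=\{0\}\times[0,1]$. The second case occurs for some $x$ exactly
when $\mathcal T$ has an infinite branch. So the SBP is always solvable, and its
value is $0$ exactly when there is no infinite branch. With a model as in the
statement, these trees would form the projection of the Borel set
\[
\{(\mathcal T,\zeta):(g_{\mathcal T},\zeta)\in E,\;\omega(\zeta)=0\}.
\]
That projection is analytic, a contradiction.
\end{proof}

\section{Applications in economics}\label{sec:econ}

In the most general market of \cite[Section 4.3]{LS}, two firms choose outputs
$x\in X$ and $y\in U$ from compact convex sets and maximize profits $\Pi_1$ and
$\Pi_2$. They share a satisfiable budget constraint
$\eta_1(x)+\eta_2(y)\le\beta$, where $\eta_1,\eta_2$ are finite convex functions.
It is shown there that firm 1 earns at most its bilevel profit at an equilibrium
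of \eqref{old}. For \eqref{new}, with $F=-\Pi_1$ and $f=-\Pi_2$, equality holds,
and no concavity is needed.

\begin{proposition}
If $\Pi_1$ and $\Pi_2$ are continuous, then GNEP \eqref{new} with $N=1$ has an
equilibrium, and firm 1 earns its optimal bilevel profit at every equilibrium.
\end{proposition}

\begin{proof}
Let $w^0$ minimize $\eta_2$ on $U$, so that $w^0\in\Gamma(x)$ for all $x\in D$.
Let $x^k\to x$ in $D$ and $w\in\Gamma(x)$. If $\eta_2(w)=\eta_2(w^0)$, then
$w\in\Gamma(x^k)$ for all $k$. Otherwise each point $(1-t)w+tw^0$ with $0<t\le1$
satisfies the budget strictly at $x$, and so lies in $\Gamma(x^k)$ for large
$k$. Thus $\Gamma$ is inner semicontinuous on $D$. It follows that the nonempty
bounded set $W$ is closed, so the SBP has a solution. Now apply Proposition
\ref{classes}(i) and Theorem \ref{main}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} W. Ananduta, S. Grammatico, Bregman algorithms for mixed-strategy
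generalized Nash equilibrium seeking in a class of mixed-integer games,
arXiv:2105.05687.
\bibitem{BBST} Y. Beck, D. Bienstock, M. Schmidt, J. Th\"urauf, On a
computationally ill-behaved bilevel problem with a continuous and nonconvex
lower level, arXiv:2202.01033.
\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and
computational hardness of bilevel programming, arXiv:2407.12372.
\bibitem{DD} S. Dempe, J. Dutta, Is bilevel programming a special case of a
mathematical program with complementarity constraints?, Math. Program. 131
(2012), 37--48.
\bibitem{DGM} H. Djelassi, M. Glass, A. Mitsos, Discretization-based algorithms
for generalized semi-infinite and bilevel programs with coupling equality
constraints, J. Global Optim. 75 (2019), 341--392.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.
\bibitem{HJP} J. H{\aa}stad, S. Jukna, P. Pudl\'ak, Top-down lower bounds for
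depth-three circuits, Comput. Complexity 5 (1995), 99--112.
\bibitem{HW} W. Hurewicz, H. Wallman, \emph{Dimension Theory}, Princeton
University Press, 1941.
\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer,
1995.
\bibitem{LS} L. Lampariello, S. Sagratella, A bridge between bilevel programs
and Nash games, J. Optim. Theory Appl. 174 (2017), 613--635. Statement numbers
refer to arXiv:1510.06695.
\bibitem{LS20} L. Lampariello, S. Sagratella, Numerically tractable optimistic
bilevel problems, Comput. Optim. Appl. 76 (2020), 277--303.
\bibitem{LSSS} L. Lampariello, S. Sagratella, V. Shikhman, O. Stein,
Interactions between bilevel optimization and Nash games, in \emph{Bilevel
Optimization}, Springer, 2020, 3--26.
\bibitem{Li} J. Li, J. Yu, B. Liu, Z. Wang, Y. Nie, Achieving hierarchy-free
approximation for bilevel programs with equilibrium constraints,
arXiv:2302.09734.
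\bibitem{MLB} A. Mitsos, P. Lemonidis, P. I. Barton, Global solution of bilevel
programs with a nonconvex inner program, J. Global Optim. 42 (2008), 475--513.
\bibitem{NYZ} J. Nie, J. J. Ye, S. Zhong, Partial Lagrange multiplier
expressions and disjunctive decompositions for bilevel optimization,
arXiv:2304.00695.
\bibitem{Out} J. V. Outrata, On the numerical solution of a class of Stackelberg
problems, Z. Oper. Res. 34 (1990), 255--277.
\bibitem{Wil} A. J. Wilkie, Model completeness results for expansions of the
ordered field of real numbers by restricted Pfaffian functions and the
exponential function, J. Amer. Math. Soc. 9 (1996), 1051--1094.
\end{thebibliography}
\end{document}
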